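# A short proof of the semidefinite formulation of frequency estimation from arbitrary time samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mahata and Hyder reduced total variation minimization with arbitrary sampling instants to a semidefinite program, neglecting the remainder of a truncated prolate expansion. We give a short proof of their theorem. Its main step counts the zeros of one trigonometric polynomial, and needs neither a matrix factorization nor the Carathéodory–Fejér theorem. The proof keeps the effect of truncation as a residual $\eta$. If the truncation order $d$ exceeds the time-bandwidth product and $\eta<1$, the two optimal values agree within factors $1\pm\eta$, and the solutions correspond up to explicit errors. The case $\eta=0$ is the original equivalence. A separate estimate, not used in that proof, shows that $\eta\to0$ as $d\to\infty$ for fixed sampling instants.**

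***Index Terms*—Total variation, atomic norm, line spectrum, moment problem, prolate spheroidal wave functions.**

## I. Introduction

### A. Problem statement and the main contribution

Fix real instants $0=t_1<\dots<t_M$ with $M\ge2$, and data $\boldsymbol y\in\mathbb C^M$. For $f\in I=[-1/2,1/2]$ put
$$\boldsymbol\gamma(f)=[\,e^{i2\pi ft_1}\ \cdots\ e^{i2\pi ft_M}\,]^{\mathsf T},\qquad \boldsymbol\Gamma(f)=\boldsymbol\gamma(f)\boldsymbol\gamma^*(f).$$
Call a complex measure $s$ on $I$ *consistent* if $\boldsymbol y=\int\boldsymbol\gamma\,\mathrm ds$. The total variation minimization approach (TVMA) [2], [3] seeks a consistent $s$ of least total variation $\|s\|$. We write $\|\boldsymbol y\|_{\mathcal A}$ for the infimum. Distinct exponentials are linearly independent, so $\mathbf G=\int_I\boldsymbol\Gamma\,\mathrm df$ is positive definite. In particular, the consistent measure $\boldsymbol\gamma^*\mathbf G^{-1}\boldsymbol y\,\mathrm df$ always exists.

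Let $c=\pi t_M$. The prolate spheroidal wave functions (PSWFs) $\varphi_0,\varphi_1,\dots$ satisfy
$$\int_{-1}^1e^{ic\xi\tau}\varphi_j(\xi)\,\mathrm d\xi=\lambda_j\varphi_j(\tau),\qquad|\lambda_0|>|\lambda_1|>\cdots.$$
They are real, alternately even and odd, and form an orthonormal basis of $L^2[-1,1]$. They also form a Chebyshev system: $\det[\varphi_{j-1}(\tau_k)]_{j,k=1}^n\ne0$ for distinct $\tau_k\in[-1,1]$. See [4], [5].

Take an integer $d>t_M$, as in [1, (27)], so that $\theta_0=c/d<\pi$. Let $\mathbf T=[\nu_{j-l}]_{j,l=0}^d$ be a Hermitian Toeplitz matrix, and define
$$\mathcal W(\mathbf T)=\tan^2(\theta_0/2)(\mathbf J_1+\mathbf J_2)\mathbf T(\mathbf J_1+\mathbf J_2)^*-(\mathbf J_1-\mathbf J_2)\mathbf T(\mathbf J_1-\mathbf J_2)^*,$$
$$\mathbf Q(\mathbf T)_{jl}=\boldsymbol h_{jl}^{\mathsf T}\boldsymbol\Phi^{-1}[\,\nu_{-d}\ \cdots\ \nu_d\,]^{\mathsf T},\qquad \mathbf B(w,\mathbf Q)=\begin{bmatrix}w&\boldsymbol y^*\\ \boldsymbol y&\mathbf Q\end{bmatrix}.$$
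Here $\mathbf J_1=[\,\mathbf I_d\ \ \mathbf 0\,]$ and $\mathbf J_2=[\,\mathbf 0\ \ \mathbf I_d\,]$. For $1\le k,m\le2d+1$,
$$\boldsymbol\Phi_{km}=\varphi_{m-1}((k-d-1)/d),\qquad\boldsymbol h_{jl}(m)=\varphi_{m-1}((t_j-t_l)/t_M).$$
The semidefinite program (SDP) of Mahata and Hyder [1, Theorem 1] is
$$\underset{w,\ \mathbf T}{\text{minimize}}\ \ \frac{w+\mathbf Q(\mathbf T)_{11}}2\quad\text{subject to}\quad\mathbf B(w,\mathbf Q(\mathbf T))\succeq0,\ \ \mathbf T\succeq0,\ \ \mathcal W(\mathbf T)\succeq0.\tag{1}$$

Their theorem asserts that (1) is equivalent to TVMA once the truncation of the PSWF expansion is neglected. To state this precisely, let
$$\boldsymbol\omega(f)=[\,1\ \ e^{i\theta}\ \cdots\ e^{id\theta}\,]^{\mathsf T}\ \text{ with }\theta=2\theta_0f,\qquad\boldsymbol\Omega(f)=\boldsymbol\omega(f)\boldsymbol\omega^*(f).$$
Let the *residual* $\eta\ge0$ be the least number such that
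$$-\eta\,\mathbf G\preceq\mathbf Q(\boldsymbol\Omega(f))-\boldsymbol\Gamma(f)\preceq\eta\,\mathbf G\qquad\text{for all }f\in I.\tag{2}$$

**Theorem 1.** *Suppose that $d>t_M$ and $\eta<1$, and put $\kappa=\eta\|\boldsymbol y\|_{\mathcal A}/(1-\eta)$.*

*(a) The SDP (1) attains its minimum $p$, and $(1-\eta)p\le\|\boldsymbol y\|_{\mathcal A}\le(1+\eta)p$.*

*(b) For every consistent $s$, the point*
$$w=\|s\|,\qquad\mathbf T=\int\boldsymbol\Omega\,\mathrm d|s|+\frac{\eta\|s\|}{1-\eta}\int_I\boldsymbol\Omega\,\mathrm df$$
*is feasible for (1), with cost at most $\|s\|/(1-\eta)$.*

*(c) Every optimal $\mathbf T_*$ has a decomposition*
$$\mathbf T_*=\sum_{k=1}^K\alpha_k\boldsymbol\Omega(f_k),\qquad K=\operatorname{rank}\mathbf T_*,\quad\alpha_k>0,\quad f_k\in I,$$
*which is unique if $\mathbf T_*$ is singular. For any such decomposition there is a consistent measure $s=\sum_ka_k\delta_{f_k}+r$ with*
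$$\|s\|\le\|\boldsymbol y\|_{\mathcal A}+2\kappa,\qquad\sum_k\frac{(|a_k|-\alpha_k)^2}{\alpha_k}\le4\kappa,\qquad\|r\|\le5\kappa.$$

The convention of [1, (28)] is to treat the truncated expansion as exact. By (7) below, this makes $\eta=0$. Theorem 1 then says that the two problems have the same value and that every TVMA minimizer solves (1) through (b). It also says that every solution of (1) yields a TVMA minimizer $\sum_ka_k\delta_{f_k}$ with
$$\mathbf T_*=\sum_{k=1}^K|a_k|\,\boldsymbol\Omega(f_k),\qquad K=\operatorname{rank}\mathbf T_*.$$
This is the theorem of [1], together with its recovery formula [1, (7)]. Without the convention, Theorem 1 applies for all sufficiently large $d$, by Proposition 1.

### B. Contributions relative to the literature

The difficult step is Lemma 2, which says that the last two constraints in (1) confine the frequencies to $I$. The lemma is known, and has been proved in several ways.

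- The argument in [1] starts from the Carathéodory–Fejér theorem and adds a Cayley transform and a QL factorization. It claims that every Vandermonde decomposition of $\mathbf T$ lies in the band. That fails for nonsingular $\mathbf T$, where any point of the circle can be a node.
- Yang and Xie [6, Theorems 1 and 2] give a complete proof, which is the closest earlier work. They factor $\mathbf T$, construct and diagonalize a unitary shift, and locate its eigenvalues using a pseudo-inverse. Nonsingular $\mathbf T$ is then reduced to this case.
- Chao and Vandenberghe [7, Theorem 1] use a simultaneous factorization related to the Kalman–Yakubovich–Popov lemma.
- By duality, the existence of a decomposition also follows from the weighted sum-of-squares representation of trigonometric polynomials nonnegative on an arc; see [6, Section 4].

Our proof of existence uses one supporting hyperplane and the inequality $(d+1)+d>2d$. It treats singular and nonsingular matrices together. Unlike the proofs in [6], [7], it is not an algorithm.

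Counting zeros at a boundary point of a moment cone is the classical index argument of Krein, and of Karlin and Shapley [8], [9]; see also [10, Section 3.2]. Here we use that count to obtain the solvability criterion itself. The endpoint subtraction that fixes the number of terms is taken from [6].

Lemma 1 is the Schur complement and arithmetic–geometric mean argument of Tang *et al.* [3], written as one inequality for measures. That inequality replaces the contradiction argument of [1, Appendix B] and supplies the error bounds in Theorem 1. Reading $\mathbf Q$ as an interpolant replaces the computation in [1, Appendix D].

## II. Theory

### A. Minimization of total variation

The vector $\boldsymbol\Phi^{-1}[\,\nu_{-d}\ \cdots\ \nu_d\,]^{\mathsf T}$ lists the coefficients of the unique $u$ in the complex span of $\varphi_0,\dots,\varphi_{2d}$ with $u(k/d)=\nu_k$ for $|k|\le d$. Therefore
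$$\mathbf Q(\mathbf T)_{jl}=u((t_j-t_l)/t_M).\tag{3}$$
In particular $\mathbf Q(\mathbf T)_{11}=\nu_0$. The function $\overline{u(-\tau)}$ lies in the same span and interpolates the same data. It thus equals $u$, and $\mathbf Q(\mathbf T)$ is Hermitian.

For a finite positive measure $\mu$ on $I$, write $\boldsymbol\Gamma_\mu=\int\boldsymbol\Gamma\,\mathrm d\mu$ and $\mathbf T_\mu=\int\boldsymbol\Omega\,\mathrm d\mu$. The matrix $\mathbf T_\mu$ has $\nu_0=\|\mu\|$, and integrating (2) gives
$$\boldsymbol\Gamma_\mu-\eta\|\mu\|\mathbf G\preceq\mathbf Q(\mathbf T_\mu)\preceq\boldsymbol\Gamma_\mu+\eta\|\mu\|\mathbf G.\tag{4}$$

**Lemma 1.** *(i) If $s$ is consistent, then $\mathbf B(\|s\|,\boldsymbol\Gamma_{|s|})\succeq0$.*

*(ii) If $\mathbf B(w,\boldsymbol\Gamma_\mu)\succeq0$, then there is a continuous function $x$ such that $\mathrm ds=x\,\mathrm d\mu$ is consistent and*
$$\|s\|+\tfrac12\int(|x|-1)^2\,\mathrm d\mu\le\tfrac12(w+\|\mu\|).$$

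**Lemma 2.** *Let $\theta_0<\pi$. Every $\mathbf T_\mu$ satisfies*
$$\mathbf T\succeq0,\qquad\mathcal W(\mathbf T)\succeq0.\tag{5}$$
*Conversely, a Hermitian Toeplitz matrix satisfying (5) equals $\sum_{k=1}^K\alpha_k\boldsymbol\Omega(f_k)$ with $K=\operatorname{rank}\mathbf T$, $\alpha_k>0$ and distinct $f_k\in I$. The decomposition is unique if $\mathbf T$ is singular.*

The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* The matrix in (b) is $\mathbf T_\mu$, where $\mathrm d\mu=\mathrm d|s|+\eta\|\mu\|\,\mathrm df$ and $\|\mu\|=\|s\|/(1-\eta)$. By (4), $\mathbf Q(\mathbf T_\mu)\succeq\boldsymbol\Gamma_{|s|}$. The point is therefore feasible by Lemmas 1(i) and 2, and its cost is $(\|s\|+\|\mu\|)/2\le\|s\|/(1-\eta)$. This proves (b), and hence $(1-\eta)p\le\|\boldsymbol y\|_{\mathcal A}$. Feasible points have $w\ge0$ and $|\nu_k|\le\nu_0$, so the sublevel sets of the cost are compact and $p$ is attained.

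Now let $(w,\mathbf T_*)$ be optimal, and decompose $\mathbf T_*$ by Lemma 2. Put
$$\mu=\sum_k\alpha_k\delta_{f_k}+\eta\nu_0\,\mathrm df,\qquad\|\mu\|=(1+\eta)\nu_0.$$
By (4), $\boldsymbol\Gamma_\mu\succeq\mathbf Q(\mathbf T_*)$, so $\mathbf B(w,\boldsymbol\Gamma_\mu)\succeq0$. Lemma 1(ii) gives a consistent $\mathrm ds=x\,\mathrm d\mu$ with
$$\|\boldsymbol y\|_{\mathcal A}\le\|s\|\le\|s\|+\tfrac12\int(|x|-1)^2\,\mathrm d\mu\le(1+\eta)p\le\|\boldsymbol y\|_{\mathcal A}+2\kappa.\tag{6}$$
This completes (a), and shows that $\int(|x|-1)^2\,\mathrm d\mu\le4\kappa$.

Take $a_k=\alpha_kx(f_k)$ and $\mathrm dr=\eta\nu_0\,x\,\mathrm df$. The first two bounds in (c) follow at once. The third follows from $|x|\le\frac32+\frac12(|x|-1)^2$ and $\eta\nu_0\le2\eta p\le2\kappa$. ∎

### B. The truncation error

Let $\rho$ be the remainder that [1] neglects:
$$\rho=\max_{\xi,\tau\in[-1,1]}\Big|e^{ic\xi\tau}-\sum_{j=0}^{2d}\lambda_j\varphi_j(\xi)\varphi_j(\tau)\Big|.$$
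Let $\ell_k$ be the interpolant in (3) whose data are $1$ at $k/d$ and $0$ at the other nodes, and put $\Lambda=\max_{|\tau|\le1}\sum_k|\ell_k(\tau)|$.

By (3), each entry of $\mathbf Q(\boldsymbol\Omega(f))-\boldsymbol\Gamma(f)$ is an error of interpolating $\tau\mapsto e^{ic\xi\tau}$, with $\xi=2f$. Interpolation reproduces the truncated sum, so each entry has modulus at most $(1+\Lambda)\rho$. Hence, with the spectral norm,
$$\eta\le M\|\mathbf G^{-1}\|(1+\Lambda)\rho.\tag{7}$$

This finishes the proof of the theorem in the sense of [1]. The next result goes beyond it. A small $\rho$ could in principle be amplified by $\boldsymbol\Phi^{-1}$, an effect that is not estimated in [1].

**Proposition 1.** *For every integer $d>t_M$,*
$$\rho\le\sum_{j>2d}(2j+1)\frac{c^j}{j!},\qquad\Lambda\le4^d\exp\Big(\frac{\pi c^2}{2d+1}\Big).$$
*Thus, for fixed sampling instants, $\eta\to0$ faster than any geometric sequence as $d\to\infty$.*

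The proof is in Appendix C. These bounds are crude, and $\|\mathbf G^{-1}\|$ is large when instants cluster. We do not claim that $\eta$ falls below a working precision $\epsilon$ as soon as $|\lambda_{2d+1}|<\epsilon$.

## III. Conclusions

The theorem of Mahata and Hyder follows from a completion of the square and a count of zeros. The same proof bounds the effect of truncation whenever $d>t_M$ and $\eta<1$. For fixed sampling instants, that effect vanishes as $d$ grows.

## Appendix

### A. Proof of Lemma 1

(i) Write $\mathrm ds=\phi\,\mathrm d|s|$ with $|\phi|=1$. Then
$$\mathbf B(\|s\|,\boldsymbol\Gamma_{|s|})=\int\begin{bmatrix}1\\ \phi\boldsymbol\gamma\end{bmatrix}\begin{bmatrix}1\\ \phi\boldsymbol\gamma\end{bmatrix}^*\mathrm d|s|\succeq0.$$

(ii) Positivity makes $\boldsymbol y$ orthogonal to $\ker\boldsymbol\Gamma_\mu$, so $\boldsymbol y=\boldsymbol\Gamma_\mu\boldsymbol q$ for some $\boldsymbol q$. Testing $\mathbf B$ on the vector $(1,-\boldsymbol q)$ gives $\boldsymbol q^*\boldsymbol\Gamma_\mu\boldsymbol q\le w$. The function $x=\boldsymbol\gamma^*\boldsymbol q$ therefore satisfies $\int\boldsymbol\gamma x\,\mathrm d\mu=\boldsymbol y$ and $\int|x|^2\,\mathrm d\mu\le w$. Now integrate the identity $|x|+\frac12(|x|-1)^2=\frac12(|x|^2+1)$. ∎

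### B. Proof of Lemma 2

Since $\mathbf J_2\boldsymbol\omega=e^{i\theta}\mathbf J_1\boldsymbol\omega$ and $|1\pm e^{i\theta}|^2=2\pm2\cos\theta$, we have
$$\mathcal W(\boldsymbol\Omega(f))=\frac{2(\cos\theta-\cos\theta_0)}{\cos^2(\theta_0/2)}\,\mathbf J_1\boldsymbol\Omega(f)\mathbf J_1^*.\tag{8}$$
The scalar factor is positive inside $I$ and zero at its endpoints. Thus every $\mathbf T_\mu$ satisfies (5).

Let $\mathbb V$ be the set of finite sums $\mathbf S=\sum_{k=1}^K\alpha_k\boldsymbol\Omega(f_k)$ with $K\ge0$, $\alpha_k>0$ and distinct $f_k\in I$. This convex cone is closed, because it is generated by a compact set in the hyperplane $\nu_0=1$. If $K_0$ of the $f_k$ are interior to $I$, then (8) and Vandermonde's determinant give
$$\operatorname{rank}\mathbf S=\min(K,d+1),\qquad\operatorname{rank}\mathcal W(\mathbf S)=\min(K_0,d).\tag{9}$$

*1) Existence:* Suppose that $\mathbf T$ satisfies (5) but $\mathbf T\notin\mathbb V$. Choose $\mathbf T_0\in\mathbb V$ with $d+1$ interior frequencies, so that $\mathbf T_0\succ0$ and $\mathcal W(\mathbf T_0)\succ0$. Let $\mathbf S$ be the last point of $\mathbb V$ on the segment from $\mathbf T_0$ to $\mathbf T$. As $\mathbf S\ne\mathbf T$, both $\mathbf S$ and $\mathcal W(\mathbf S)$ are positive definite. By (9), a decomposition of $\mathbf S$ has $K\ge d+1$ and $K_0\ge d$.

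But $\mathbf S$ is a boundary point of the cone $\mathbb V$. So some nonzero real linear functional $L$ on the Hermitian Toeplitz matrices is nonnegative on $\mathbb V$ and vanishes at $\mathbf S$. As a function of $\theta$, $L(\boldsymbol\Omega(f))$ is a nonzero trigonometric polynomial of degree at most $d$, nonnegative on $[-\theta_0,\theta_0]$. It vanishes at all $K$ frequencies of $\mathbf S$, and at least doubly at the $K_0$ interior ones. It thus has at least $2d+1$ zeros in one period, counted with multiplicity, which is impossible. Hence $\mathbf T\in\mathbb V$.

*2) Number of terms and uniqueness:* If $\mathbf T$ is singular, (9) gives $K=\operatorname{rank}\mathbf T\le d$. Any $d+1$ distinct vectors $\boldsymbol\omega(f)$ are independent. So the $f_k$ are exactly those $f\in I$ for which $\boldsymbol\omega(f)$ is in the range of $\mathbf T$, and the $\alpha_k$ are then determined.

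If $\mathbf T\succ0$, subtract the largest multiple of $\boldsymbol\Omega(1/2)$ that leaves it positive semidefinite. By (8) this does not change $\mathcal W(\mathbf T)$. The singular remainder has at most $d$ terms, so $\mathbf T$ has a decomposition with $d+1$ terms. ∎

### C. Proof of Proposition 1

We use two more published facts. First, $\varphi_j$ is entire and satisfies
$$((1-\tau^2)\varphi_j')'=(c^2\tau^2-\chi_j)\varphi_j$$
for a constant $\chi_j$ [4]. Second, $\varphi_j^2\le j+\frac12$ on $[-1,1]$ when $j\ge\max(2,2c/\pi)$ [11, Propositions 1, 11 and 12].

*1) The remainder:* The $|\lambda_j|$ are the singular values of the operator with kernel $e^{ic\xi\tau}$. The Taylor polynomial of this kernel of degree $j-1$ has rank at most $j$ and uniform error at most $c^j/j!$. Hence $|\lambda_j|\le2c^j/j!$. Expanding in the basis $\varphi_j(\xi)$ gives
$$e^{ic\xi\tau}=\sum_j\lambda_j\varphi_j(\xi)\varphi_j(\tau),$$
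and the two bounds make the convergence uniform. Since $2d>2c/\pi$, they also give the stated estimate of $\rho$.

*2) Comparison with polynomials:* We use two standard devices: Picone's inequality, and differentiation of the equation in the manner of Bakry and Émery [12]. Let $n=2d+1$ and $\tau_k=\cos\vartheta_k$. On the simplex $\mathbb A=\{0<\vartheta_1<\dots<\vartheta_n<\pi\}$ put
$$D=\pm\det[\varphi_{j-1}(\tau_k)],\qquad\Delta=\prod_{k<l}(\tau_k-\tau_l),\qquad H=D/\Delta.$$
The quotient $H$ extends to a symmetric entire function of the $\tau_k$. By the Chebyshev property we can choose the sign so that $H>0$ on $\mathbb A$. With derivatives taken in $\vartheta$, we claim that
$$|\partial_kH|\le\beta H,\qquad\beta=c^2/n.\tag{10}$$

Put $\Pi=\prod_k\sin\vartheta_k$. The differential equation gives $\operatorname{div}(\Pi\nabla D)=\Pi\,(c^2\sum_k\tau_k^2+\text{const})D$. The same holds for $\Delta$ with $c=0$, since $\Delta$ is a multiple of the corresponding determinant of Legendre polynomials. With $m=\Pi\Delta^2$ we have $m\nabla H=\Pi(\Delta\nabla D-D\nabla\Delta)$. Therefore $\mathcal LH=0$, where
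$$\mathcal Lu=m^{-1}\operatorname{div}(m\nabla u)-Vu,\qquad V=c^2\sum_k\cos^2\vartheta_k+\text{const}.$$
The weight $m$ vanishes on $\partial\mathbb A$, so integration by parts produces no boundary terms.

For Lipschitz $v$ and $\zeta>0$, completing the square gives $|\nabla v|^2\ge\nabla H\cdot\nabla\big(v^2/(H+\zeta)\big)$. Multiply by $m$, integrate by parts and let $\zeta\to0$. This yields
$$\int_{\mathbb A}m\,(|\nabla v|^2+Vv^2)\ge0.\tag{11}$$

Differentiating $\mathcal LH=0$ gives $\mathcal L(\nabla H)=\mathbf R\nabla H+H\nabla V$, where $\mathbf R$ is the Hessian of $-\log m$. From $\tau_k-\tau_l=2\sin\frac{\vartheta_l+\vartheta_k}2\sin\frac{\vartheta_l-\vartheta_k}2$ we find
$$\mathbf R_{kl}=\tfrac12\Big(\csc^2\tfrac{\vartheta_k+\vartheta_l}2-\csc^2\tfrac{\vartheta_k-\vartheta_l}2\Big)\le0\quad(k\ne l),$$
$$\sum_l\mathbf R_{kl}=\csc^2\vartheta_k+\sum_{l\ne k}\csc^2\tfrac{\vartheta_k+\vartheta_l}2\ge n.$$
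By diagonal dominance, $\mathbf R\succeq n\mathbf I$.

For either sign, let $\boldsymbol u=\pm\nabla H-\beta H\mathbf 1$, where $\mathbf 1$ is the vector of ones. Since $|\partial_kV|\le c^2$, we have componentwise
$$\mathcal L\boldsymbol u=\mathbf R\boldsymbol u+H(\beta\mathbf R\mathbf 1\pm\nabla V)\ge\mathbf R\boldsymbol u.$$
Let $\boldsymbol v$ be the componentwise positive part of $\boldsymbol u$. The off-diagonal entries of $\mathbf R$ are nonpositive, so $\boldsymbol v^{\mathsf T}\mathbf R\boldsymbol u\ge\boldsymbol v^{\mathsf T}\mathbf R\boldsymbol v\ge n|\boldsymbol v|^2$. By (11),
$$n\int_{\mathbb A}m|\boldsymbol v|^2\le\int_{\mathbb A}m\,\boldsymbol v^{\mathsf T}\mathcal L\boldsymbol u=-\sum_k\int_{\mathbb A}m\,(|\nabla v_k|^2+Vv_k^2)\le0.$$
Thus $\boldsymbol v=0$, which proves (10). By symmetry and continuity, (10) holds on all of $[0,\pi]^n$.

*3) The bound on $\Lambda$:* By (10), changing one argument of $H$ multiplies it by at most $e^{\pi\beta}$. By Cramer's rule, $\ell_k(\tau)$ is the Lagrange polynomial for the same nodes times such a ratio of two values of $H$.

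Rescale the nodes to $0,1,\dots,2d$. From any point of $[0,2d]$, the $(j+1)$-th nearest node is within distance $j$, for $j\ge1$. The product of any $2d$ of these distances is therefore at most $(2d)!$. So the Lagrange polynomial of node $k$ is bounded by $\binom{2d}k$, and summing gives $\Lambda\le4^de^{\pi\beta}$. The last assertion of the proposition follows from (7). ∎
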